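# Stit Logics of Ex Post Knowledge with Action Types: Decidability and Finite Axiomatizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the stit logics of *ex ante*, *ex interim* and *ex post* knowledge that arise when choices carry action types and indistinguishable moments must offer the same types. The language has no temporal operators and no names for types, and it has agency operators only for individuals and for the grand coalition. Under Horty and Pacuit's condition that each agent knows its own available types, the logic is decidable and finitely axiomatizable for two agents, and it is neither for three or more. Under the same condition, the logic of frames with finitely many choices per moment is decidable for two agents and is not recursively enumerable for three or more. The cause is *ex post* knowledge, which simulates group agency. More generally, for two or more agents we settle these questions for every specification of who knows whose available types. When everybody knows everybody's available types, the negative results hold already for two agents and the epistemic operators alone.

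## 1 Introduction

Whether an agent can be blamed for an outcome depends on what it knew and on when it knew it. Game theory distinguishes three stages. ***Ex ante*** knowledge is held before anybody has chosen. ***Ex interim*** knowledge takes one's own choice into account. ***Ex post*** knowledge is held once all choices are public.

Lorini, Longin and Mayor [11] brought the three stages into stit theory in order to analyze responsibility attribution, using a language that names the actions performed. Horty and Pacuit [8] modelled the first two stages by labelling choices with *action types*. They required *uniformity of available action types* (UAAT): an agent has the same types available at moments that it cannot tell apart. Duijf et al. [4] showed that the resulting account of epistemic ability can be simulated without types, and Kuncová et al. [9] related it to epistemic transition systems. Complete systems for logics that cover the first two stages appear in [12, 13].

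Our starting point is a remark of Ramírez Abarca and Broersen [14]. They note that some version of UAAT is accepted almost everywhere. They object that capturing it in the logic of [8] takes an infinite axiomatization, and they expect the same trouble if it is imposed on the semantics of [11]. This is one of their reasons for giving a type-free account of the three stages. The remark is not proved, and to our knowledge the effect of uniformity on the logic of all three stages has not been determined.

We have two aims: (1) to find the laws that uniformity adds to this logic when types are not named in the language, and (2) to determine exactly when the logic is decidable and when it is finitely axiomatizable.

Through the *ex interim* stage, UAAT contributes a single axiom. At the *ex post* stage it lets individual knowledge simulate the agency of coalitions. With three agents the logic is then undecidable and not finitely axiomatizable, and its finite-choice version has no effective axiomatization at all. With two agents we obtain a finite axiomatization, and decision procedures for both arbitrary and finite choice. These are instances of a classification that covers every assumption about who knows whose available types.

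The closest negative result is that of Herzig and Schwarzentruber [5], who proved that stit logic with operators for *all* coalitions is undecidable and not finitely axiomatizable from three agents on. Our language lacks those operators, and its stit fragment is decidable. Our use of relation algebras follows Hirsch, Hodkinson and Kurucz [7]. The procedure for finite choice adapts the capacity game of Bertrand et al. [1], which has recently also been applied to HyperLTL [15].

Section 2 gives an example and the semantics. Section 3 states the classification and relates it to the Xstit framework of [14]. Section 4 presents the proof systems and outlines the arguments. Full proofs are in the appendices.

## 2 An Example Involving Three Stages of Disclosure

**Example 1.** Agents $bo$ and $cy$ each run a pump that feeds a tank, and $ana$ opens or shuts its drain. The tank overflows ($p$) exactly if both pumps are on, or one is on and the drain is shut. At moment $m$ each pump can be switched on or off. At moment $m'$ both are jammed on. Agent $ana$ knows her own options but cannot tell $m$ from $m'$. In fact the moment is $m$, both pumps are switched on, and she opens the drain. Afterwards the three settings are announced.

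We need a language for what she knows at each stage. Throughout, $Ags$ is a finite set of $n\geq 2$ agents.

**Definition 1 (Syntax).** The language $\mathcal L$ is given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box\varphi\mid[\alpha]\varphi\mid[Ags]\varphi\mid K^0_\alpha\varphi\mid K^1_\alpha\varphi\mid K^2_\alpha\varphi .$$
The operators $K^0_\alpha,K^1_\alpha,K^2_\alpha$ express *ex ante*, *ex interim* and *ex post* knowledge. The fragment without the operators $K^2_\alpha$ is $\mathcal L^-$. The extension with $[G]$ for all $G\subseteq Ags$ is $\mathcal L^+$. We identify $\Box$ with $[\emptyset]$ and write $-\beta$ for $Ags\setminus\{\beta\}$. The duals are $\Diamond$, $\langle G\rangle$ and $\hat K^i_\alpha$. A *stit formula* is a formula without epistemic operators.

**Definition 2 (Labelled frames).** A *labelled frame* consists of:

- a non-empty set $W$ of *situations*, partitioned into *moments*, where $\overline w$ denotes the moment of $w$;
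- for each $w\in W$, a *profile* $(w_\alpha)_{\alpha\in Ags}$ of action types;
- for each agent $\alpha$, an equivalence relation $\approx_\alpha$ on moments.

The *repertoire* of $\alpha$ at $m$ is $A_\alpha(m)=\{w_\alpha : w\in m\}$. We require *independence of agency*: every tuple in $\prod_\alpha A_\alpha(m)$ is the profile of some situation in $m$. A frame is *finite-choice* if all its repertoires are finite.

Situations $w,v$ *agree on* $G$ if $w_\delta=v_\delta$ for all $\delta\in G$. The agents whose choices have been disclosed to $\alpha$ at the three stages are
$$D^0_\alpha=\emptyset,\qquad D^1_\alpha=\{\alpha\},\qquad D^2_\alpha=Ags.$$

**Definition 3 (Models).** A model is a labelled frame with a valuation, which assigns a set of situations to each variable. The operators $[G]$ and $K^i_\alpha$ are the boxes of the relations
$$\begin{aligned}
wR_Gv&\iff\overline w=\overline v\text{ and }w,v\text{ agree on }G,\\
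w\sim^i_\alpha v&\iff\overline w\approx_\alpha\overline v\text{ and }w,v\text{ agree on }D^i_\alpha .
\end{aligned}$$

Thus $K^0_\alpha$ and $K^1_\alpha$ are the knowledge operator and the *kstit* operator of [8]. The clause for $K^2_\alpha$ is that of [11], except that the *ex ante* relation holds between moments, as in [8].

In the actual situation of Example 1, $K^0_{ana}p$ and $K^1_{ana}p$ are false and $K^2_{ana}p$ is true. Neither $bo$ nor $cy$ sees to it that $p$, but together they do. This last fact leaves a trace in $\mathcal L$. After the announcement $ana$ still considers $m'$ possible, so $\hat K^2_{ana}\Box K^2_{ana}p$ holds, and under UAAT the implication
$$\hat K^2_\alpha\Box K^2_\alpha p\to[-\alpha]p$$
is valid. The reason is that two moments which $\alpha$ cannot distinguish, and which share one profile, share every profile obtained from it by changing $\alpha$'s type.

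## 3 *Ex Ante*, *Ex Interim*, *Ex Post*, and Uniformity

**Uniformity.** Authors differ on which repertoires an agent is supposed to know. We treat all the options together.

**Definition 4.** A *uniformity pattern* is a map $U:Ags\to 2^{Ags}$. A *$U$-frame* is a labelled frame in which $m\approx_\alpha m'$ and $\beta\in U(\alpha)$ imply $A_\beta(m)=A_\beta(m')$. We put
$$r=\max_\alpha|U(\alpha)|,\qquad V=\bigcup_\alpha U(\alpha).$$
The set of $\mathcal L$-formulas valid on all $U$-frames is $\mathsf L_U$. The set of those valid on all finite-choice $U$-frames is $\mathsf L^{\rm fc}_U$.

A logic is *finitely axiomatizable* if it is generated from finitely many axioms by modus ponens, substitution and necessitation.

**Theorem 1 (Classification).** *Let $n\geq2$ and let $U$ be a uniformity pattern.*

*(a) $\mathsf L_U$ is decidable iff $r\leq1$ and $|V|\leq2$.*

*(b) $\mathsf L_U$ is finitely axiomatizable iff either $r=0$, or $r=1$ and $n=2$.*

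*(c) If $r\le 1$ and $|V|\le2$, then $\mathsf L^{\rm fc}_U$ is decidable, and each formula outside it fails on a $U$-frame whose repertoires have a common finite bound. In all other cases, neither $\mathsf L^{\rm fc}_U$ nor the logic of finite $U$-frames is recursively enumerable.*

For the three standard patterns, parts (a) and (b) give the following.

| Pattern | $n=2$ | $n\geq3$ |
|---|---|---|
| No uniformity, $U(\alpha)=\emptyset$ | decidable, finitely axiomatizable | decidable, finitely axiomatizable |
| UAAT, $U(\alpha)=\{\alpha\}$ | decidable, finitely axiomatizable | neither |
| Common repertoires, $U(\alpha)=Ags$ | neither | neither |

The two properties can also come apart. If $n\geq3$ and UAAT is imposed on just one or two agents, the logic is decidable but not finitely axiomatizable.

**Knowledge alone.** Common repertoires are the usual assumption in Bayesian games, where each player has one fixed set of actions. Here the negative results need no stit operators.

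**Theorem 2.** *Let $n\geq2$ and $U(\alpha)=Ags$ for all $\alpha$, and consider formulas whose only modalities are the $K^i_\alpha$. Those valid on all $U$-frames form an undecidable logic that is not finitely axiomatizable. Those valid on all finite-choice $U$-frames are not recursively enumerable, and neither are those valid on all finite $U$-frames.*

**Finite choice.** The positive half of Theorem 1(c) does not follow from part (a), because $\mathcal L$ can force a repertoire to be infinite. Let $U(\alpha)=\{\beta\}$ and put $g_i=\Diamond[\beta]p_i$ for $i\in\mathbb Z_3$. Consider the conjunction of $g_0$ with the three formulas
$$K^0_\alpha\Big(g_i\to\Diamond\hat K^2_\alpha g_{i+1}\wedge\Box\big(\hat K^2_\alpha[\beta]p_{i+1}\to[\beta]p_i\big)\wedge\Diamond[\beta]\big(p_i\wedge K^2_\alpha\neg[\beta]p_{i+1}\big)\Big).$$
It yields moments $m_0,m_1,\dots$ such that the sets of $\beta$'s types guaranteeing $p_{h\bmod 3}$ at $m_h$ decrease strictly. So it has no finite-choice model.

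It does have a model. At $m_h$, give $\beta$ the repertoire $\mathbb N$, a second agent the repertoire $\{h,h+1\}$, and everybody else one fixed type. Make $p_{h\bmod3}$ true where $\beta$'s type is at least $h$, and make the other variables false. Let $\approx_\alpha$ be universal and the other relations $\approx_\delta$ the identity.

**Branching discrete time.** In [14] the three stages are defined in an Xstit language $\mathcal L_{\mathsf{KX}}$, which has next and last operators $X,Y$ and one knowledge operator $K_\alpha$ per agent. The definitions are $\Box K_\alpha\Box X\varphi$, $K_\alpha[\alpha]X\varphi$ and $XK_\alpha Y[Ags]X\varphi$. The branching discrete-time (BDT) frames used there do not require that any choice is actually disclosed.

Call an epistemic BDT frame a *disclosure frame* if its moment–history pairs form a labelled frame satisfying UAAT, in such a way that:

- $\mathbf{Choice}^m_\alpha$ is the partition by $\alpha$'s type;
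- $K_\alpha$ is interpreted by $\sim^1_\alpha$;
- successor moments satisfy $m^{+h}\approx_\alpha m'^{+h'}$ iff $\langle m,h\rangle\sim^2_\alpha\langle m',h'\rangle$.

Such frames satisfy the conditions $(\mathtt{NoF})$ and $(\mathtt{Unif\text{-}H})$ of [14].

**Corollary 1.** *On disclosure frames, the three definitions of [14] are equivalent to $K^0_\alpha X\varphi$, $K^1_\alpha X\varphi$ and $K^2_\alpha X\varphi$. For $n\geq3$, validity of $\mathcal L_{\mathsf{KX}}$-formulas is undecidable on disclosure frames and is not recursively enumerable on finite-choice disclosure frames.*

## 4 Axiomatization

**Definition 5 (Proof system).** For $r\leq1$, the system $\Lambda_U$ in the language $\mathcal L^+$ has the rules of modus ponens, substitution and necessitation. Its axioms are the **S5** axioms for each $K^i_\alpha$ and the following.
$$\begin{aligned}
&\text{all valid stit formulas}&&(Stit)\\
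&K^0_\alpha p\to K^1_\alpha p,\qquad K^1_\alpha p\to K^2_\alpha p&&(Ref)\\
&K^i_\alpha p\to[D^i_\alpha]p&&(Dis)\\
&\langle-\beta\rangle K^j_\alpha p\to K^i_\alpha\langle-\beta\rangle p\quad\text{if }U(\alpha)=\{\beta\}\text{ and }D^j_\alpha\subseteq D^i_\alpha\cup\{\beta\}&&(Unif)
\end{aligned}$$
By $(Base)$ we mean the usual finite set of stit axioms: propositional logic, **S5** for $\Box$, $[\alpha]$ and $[Ags]$, the inclusions $\Box p\to[\alpha]p$ and $[\alpha]p\to[Ags]p$, and the independence axiom $\bigwedge_\alpha\Diamond[\alpha]p_\alpha\to\Diamond\bigwedge_\alpha[\alpha]p_\alpha$.

**Theorem 3.** *Let $n\geq2$ and $r\leq1$.*

*(a) $\Lambda_U$ proves exactly the $\mathcal L^+$-formulas valid on $U$-frames.*

*(b) If $r=0$ or $n=2$, then replacing $(Stit)$ by $(Base)$ gives a finite axiomatization of $\mathsf L_U$.*

*(c) The $\mathcal L^-$-formulas valid under UAAT form a decidable set. It is axiomatized by $(Base)$, the **S5**, $(Ref)$ and $(Dis)$ axioms that lie in $\mathcal L^-$, and $\Diamond K^1_\alpha p\to K^0_\alpha\Diamond p$.*

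Part (c) concerns Horty and Pacuit's operators and is to be expected from [4, 13]. It shows that the negative results under UAAT are due to the *ex post* stage.

Part (a) identifies what UAAT adds at that stage. Beyond group stit logic there is one new law per agent, which says that $\sim^2_\alpha$ commutes with $R_{-\alpha}$. Consequently, ordinary stit frames with primitive equivalence relations $\sim^i_\alpha$ that validate $(Ref)$, $(Dis)$ and $(Unif)$ have the same logic as labelled frames. In this sense the elimination of types in [4] extends to *ex post* knowledge, though for $n\geq3$ the logic is undecidable in either presentation.

The proofs have three steps. First, when $r\leq1$, we assemble models as trees of moments in which neighbours share at most one line of profiles. This reduces satisfiability to questions about single moments (Appendices A.1–A.3). Second, with finite choice, one finite repertoire has to serve along an entire branch of the tree. We decide whether it can by means of an $\omega$-regular game (Appendix A.4). Third, we encode three-variable logic and relation algebras, and we exhibit a sequence of validities that no finite set of valid axioms yields (Appendix B).

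## 5 Conclusion

We have determined, for every uniformity pattern, whether the stit logic of the three stages is decidable and whether it is finitely axiomatizable. The concern raised in [14] is justified for *ex post* knowledge, and under UAAT exactly from three agents on. There the obstacle is stronger than an infinite list of axioms, since no effective calculus captures the finite-choice frames.

We leave open the exact complexity of the decidable cases, their logics over finite rather than finite-choice frames, and the temporal logic of two-agent disclosure frames.

## Appendix A. Completeness and Decidability

Throughout this appendix, $r\leq1$.

### A.1 Single moments

Part (i) of the next lemma is known, and the modular sums in its proof come from [10, 16].

**Lemma 1.** *(i) $(Base)$ proves every valid stit formula of $\mathcal L$.*

*(ii) Let $\beta\neq\gamma$. Every satisfiable stit formula built from the operators of $\mathcal L$, $[-\beta]$ and $[-\gamma]$ has a one-moment model of computably bounded size.*

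*Proof.* Let $\Sigma$ be a finite set of stit formulas closed under subformulas. For (ii), start from a moment of a labelled model. For (i), start from a $\Box$-class of the canonical model of $(Base)$, which satisfies independence of agency by the standard argument (see the appendix of [14]). Let $Q$ consist of the sets $\{\psi\in\Sigma:w\models\psi\}$ realized there.

Put $u\equiv_Gv$ if $u$ and $v$ contain the same formulas $[H]\psi$ with $H\subseteq G$, and write $|u|_G$ for the class of $u$. As in any filtration for **S5**, a formula $[G]\psi\in\Sigma$ belongs to $u$ iff $\psi$ belongs to every member of $|u|_G$. It therefore suffices to build a small moment, whose situations are copies of members of $Q$, with the following property for each permitted $G$.

$(*)$ The members of $Q$ that have a copy agreeing on $G$ with a given copy of $u$ are exactly those in $|u|_G$.

For each non-empty $S\subseteq Q$, fix a surjection $\pi_S:\mathbb Z_{|Q|}\to S$.

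Suppose first that $\Sigma\subseteq\mathcal L$. A type of agent $\delta$ is a pair $(c_\delta,d_\delta)$, where $c_\delta$ is an $\equiv_{\{\delta\}}$-class and $d_\delta\in\mathbb Z_{|Q|}$. By independence, $S=\bigcap_\delta c_\delta$ is non-empty. Put $u^*=\pi_S(\sum_\delta d_\delta)$, and let the situations with this profile be copies of the members of $|u^*|_{Ags}$. Any one agent can steer the sum, and $n\geq2$, so $(*)$ holds. This proves (i), and also (ii) for $n=2$.

Now let $n\geq3$ and $B=Ags\setminus\{\beta,\gamma\}$. Enlarge $\Sigma$ by the formulas $[B]\neg\tau$ and their subformulas, where $\tau$ ranges over the complete conjunctions of literals from the original $\Sigma$. Then
$$u\equiv_Bv\quad\text{implies}\quad|u|_{-\gamma}\cap|v|_{-\beta}\neq\emptyset.\tag{1}$$
Indeed, if $w$ realizes $v$, the new formulas ensure that $u$ is realized by some $w'$ agreeing with $w$ on $B$. A situation that agrees with $w'$ on $-\gamma$ and with $w$ on $-\beta$ realizes a member of the intersection.

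A type of $\delta$ now consists of a class $c_\delta$ and four residues $d^1_\delta,\dots,d^4_\delta$. A profile determines, in order,
$$\begin{aligned}
S_1&=\textstyle\bigcap_{\delta\in B}c_\delta,&u^1&=\pi_{S_1}\big(\textstyle\sum_{\delta\in B}d^1_\delta\big),\\
S_2&=|u^1|_B\cap c_\beta,&u^2&=\pi_{S_2}\big(\textstyle\sum_{\delta\neq\gamma}d^2_\delta\big),\\
S_3&=|u^1|_B\cap c_\gamma,&u^3&=\pi_{S_3}\big(\textstyle\sum_{\delta\neq\beta}d^3_\delta\big),\\
S_4&=|u^2|_{-\gamma}\cap|u^3|_{-\beta},&u^*&=\pi_{S_4}\big(\textstyle\sum_{\delta}d^4_\delta\big).
\end{aligned}$$
The four sets are non-empty by independence and (1). As before, the situations with this profile are copies of the members of $|u^*|_{Ags}$.

We have $u^*\in c_\delta$ for all $\delta$. The class $|u^*|_{-\gamma}=|u^2|_{-\gamma}$ does not depend on $\gamma$'s type, and symmetrically for $\beta$. This gives one inclusion in $(*)$.

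For the other inclusion, let $G\neq Ags$, fix the types of $G$, and take $v\in|u^*|_G$. Each $\delta\notin G$ chooses $c_\delta=|v|_{\{\delta\}}$, so that $v\in S_1$. Go through the four sums in order. If an agent outside $G$ contributes to a sum, it makes that sum select $v$. Otherwise the sum ranges over some $H\subseteq G$, and the selected element is unchanged and is $\equiv_H$-equivalent to $v$. In both cases $v$ lies in the subsequent sets. An agent outside $G$ contributes to the last sum, so the result is $v$. ∎

### A.2 Tables and assemblies

Fix a formula $\varphi$ and let $\Sigma$ be its set of subformulas.

**Definition 6.** A *table* is a one-moment labelled frame in which each situation $w$ has a *description* $t(w)\subseteq\Sigma$, subject to the following conditions on formulas in $\Sigma$.

- (T1) Descriptions respect $\neg$ and $\wedge$.
- (T2) $[G]\psi\in t(w)$ iff $\psi\in t(v)$ for all $v$ agreeing with $w$ on $G$.
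- (T3) If $K^i_\alpha\psi\in t(w)$, then $\psi\in t(w)$, and $K^i_\alpha\psi\in t(v)$ for all $v$ agreeing with $w$ on $D^i_\alpha$.

A table *contains* $\varphi$ if some description in it does.

Let $\mathrm{kn}^i_\alpha(w)$ be the set of formulas $K^h_\alpha\chi\in t(w)$ with $h\leq i$. By (T3), within a table it depends only on the types that $w$ assigns to $D^i_\alpha$.

Suppose that $K^i_\alpha\psi\in\Sigma\setminus t(w)$. Then $w$ *issues the request*
$$\rho=\big(K^i_\alpha\psi,\ \mathrm{kn}^i_\alpha(w),\ C\big),$$
where $C$ is defined as follows.

- If $U(\alpha)=\emptyset$, then $C=\emptyset$.
- If $U(\alpha)=\{\beta\}$, we call $\rho$ a *$\beta$-request*. Let $i^*$ be the largest $j$ with $D^j_\alpha\subseteq D^i_\alpha\cup\{\beta\}$. For $a\in A_\beta$, let $w[a]$ be a situation of the table whose profile is that of $w$ with $\beta$'s type changed to $a$. The request's *colouring* at $w$ is the map $c_w(a)=\mathrm{kn}^{i^*}_\alpha(w[a])$, and $C$ is its range.

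A situation $w'$ of a table *answers* $\rho$ if it issues $\rho$ and $\psi\notin t(w')$. A family of tables is *closed* if every request issued in a member is answered in a member.

**Definition 7.** An *assembly* is a rooted tree of tables with disjoint sets of situations. A node $T$ has one child $T'$ for each $w\in T$ and each request issued by $w$. If the request concerns $K^i_\alpha\psi$, the edge is an *$\alpha$-edge*, and some $w'\in T'$ answers the request in such a way that:

- (A1) $w$ and $w'$ agree on $D^i_\alpha$;
- (A2) if $U(\alpha)=\{\beta\}$, then $A_\beta(T')=A_\beta(T)$ and $c_{w'}=c_w$;
- (A3) apart from the types shared by (A1) and (A2), every type of $T'$ occurs only in $T'$ and its descendants.

Types of different agents are regarded as different.

**Lemma 2.** *Take the nodes of an assembly as moments, let $\approx_\alpha$ be connectedness by $\alpha$-edges, and read the valuation off the descriptions. The result is a model on a $U$-frame in which $w\models\psi$ iff $\psi\in t(w)$, for all $\psi\in\Sigma$.*

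*Proof.* Uniformity follows from (A2). We claim that $u\sim^h_\alpha u'$ implies $\mathrm{kn}^h_\alpha(u)=\mathrm{kn}^h_\alpha(u')$.

First let $u\in T$ and $u'\in T'$, where $T,T',w,w',i$ are as in Definition 7. By (A3), each $\delta\in D^h_\alpha\setminus U(\alpha)$ lies in $D^i_\alpha$ and satisfies $u_\delta=u'_\delta=w_\delta=w'_\delta$. If $U(\alpha)=\emptyset$, then $h\leq i$ and
$$\mathrm{kn}^h_\alpha(u)=\mathrm{kn}^h_\alpha(w)=\mathrm{kn}^h_\alpha(w')=\mathrm{kn}^h_\alpha(u').$$
If $U(\alpha)=\{\beta\}$, then $h\leq i^*$. By (A2), the same equalities hold with $w[u_\beta]$ and $w'[u_\beta]$ in place of $w$ and $w'$.

In general, the nodes of $u$ and $u'$ are joined by a path of $\alpha$-edges. By (A3), the nodes at which a given type occurs form a connected subtree. Hence each node on the path has a situation agreeing with $u$ on $D^h_\alpha$, and the claim follows edge by edge.

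The lemma now follows by induction on $\psi$. For an epistemic formula, use the claim and (T3) in one direction, and the child that answers the request in the other. ∎

To build assemblies we duplicate types. Given a table and surjections $g_\delta:A'_\delta\to A_\delta$ for all agents, the *inflation* of the table has a situation $(w,a)$ whenever $a\in\prod_\delta A'_\delta$ is mapped to the profile of $w$. This situation has profile $a$ and description $t(w)$. The inflation is a table, and $(w,a)$ issues and answers the same requests as $w$.

**Attachment.** Suppose that $w\in T$ issues a request for $K^i_\alpha\psi$ that is answered by $w'\in T'$. If it is a $\beta$-request, suppose also that we have a surjection
$$g_\beta:A_\beta(T)\to A_\beta(T')\quad\text{with}\quad c_{w'}\circ g_\beta=c_w.\tag{2}$$
When $\beta\in D^i_\alpha$ we have $i^*=i$, so $w_\beta$ and $w'_\beta$ have the same colour. Composing $g_\beta$ with a transposition, we may then assume that $g_\beta(w_\beta)=w'_\beta$.

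Choose any surjections for the agents outside $U(\alpha)$ and inflate $T'$. For each $\delta\in D^i_\alpha\setminus U(\alpha)$, give one preimage of $w'_\delta$ the name $w_\delta$. Give new names to all other types of agents outside $U(\alpha)$. The result is a child satisfying (A1)–(A3).

**Lemma 3.** *If a member of a closed family of countable tables contains $\varphi$, then $\varphi$ is satisfiable on a $U$-frame.*

*Proof.* Start from an inflation of that member and attach children level by level, always using surjections with countably infinite fibres. In each node, every colour of a request is then carried by countably infinitely many types. So a surjection (2) with infinite fibres always exists. Apply Lemma 2. ∎

### A.3 Canonical models

*Proof of Theorem 3.* For soundness, only $(Unif)$ needs comment. Let $w\sim^i_\alpha w'$ and $wR_{-\beta}v$. By uniformity and independence, there is $v'$ with $w'R_{-\beta}v'$ and $v'_\beta=v_\beta$. Then $v$ and $v'$ agree on $D^i_\alpha\cup\{\beta\}$, so $v\sim^j_\alpha v'$. The last axiom of (c) is verified in the same way.

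(a) Let $\varphi$ be consistent, and consider the canonical model of $\Lambda_U$ with $t(\Gamma)=\Gamma\cap\Sigma$. The *signature* of a point $w$, in this model or in a table, consists of $t(w)$ and the sets $\{t(v):wR_{-\beta}v\}$ for $\beta\in V$. In a table, the signature determines which requests a situation issues and answers. We use it to extend these notions to the canonical model.

Take a variable $q_\psi$ for each $\psi\in\Sigma$, to be read as "$\psi$ is in the description". For each set $S$ of signatures, a stit formula $\theta_S$ in these variables says that (T1)–(T3) hold throughout the moment and that exactly the signatures in $S$ occur there. It uses only the stit operators of $\mathcal L$, those of $\varphi$, and $[-\beta]$ for $\beta\in V$.

Let $S$ be the set of signatures in the $\Box$-class of $\Gamma$. Substituting $\psi$ for $q_\psi$ in $\theta_S$ gives a member of $\Gamma$; here (T3) holds by **S5** and $(Dis)$. Hence $\neg\theta_S$ is not an axiom $(Stit)$, so some table has $S$ as its set of signatures. By the Löwenheim–Skolem theorem it can be taken countable. Choose one such table for each $S$ that arises. One of the chosen tables contains $\varphi$.

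We show that this family is closed. If $K^i_\alpha\psi\in\Sigma\setminus\Gamma$, there is $\Gamma'\sim^i_\alpha\Gamma$ with $\psi\notin\Gamma'$. By **S5** and $(Ref)$, $\mathrm{kn}^i_\alpha(\Gamma)=\mathrm{kn}^i_\alpha(\Gamma')$. Suppose that $U(\alpha)=\{\beta\}$, and let $\kappa_c$ be the conjunction of literals which says that $\mathrm{kn}^{i^*}_\alpha$ has value $c$. Then $\vdash\kappa_c\to K^{i^*}_\alpha\kappa_c$, so $(Unif)$ gives
$$\vdash\langle-\beta\rangle\kappa_c\to K^i_\alpha\langle-\beta\rangle\kappa_c .$$
Since $\sim^i_\alpha$ is symmetric, $\Gamma$ and $\Gamma'$ have the same set of colours. Thus $\Gamma'$ answers the request of $\Gamma$, and Lemma 3 applies.

(b) If $n=2$, then $\mathcal L^+=\mathcal L$. If $r=0$, then $V=\emptyset$. In both cases the argument stays within $\mathcal L$, where Lemma 1(i) supplies the required instances of $(Stit)$.

(c) Here every request has $\beta=\alpha$ and $i^*=1$. By (T3), its set of colours is the set of all values of $\mathrm{kn}^1_\alpha$ in the table. So we may take signatures to be just descriptions, and read the colours off the whole $\Box$-class. Then $\theta_S\in\mathcal L$, and $\Diamond K^1_\alpha p\to K^0_\alpha\Diamond p$ replaces $(Unif)$ in the proof of closure. Decidability is shown next. ∎

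**Proposition 1.** *If $r\le1$ and $|V|\leq2$, then $\mathsf L_U$ is decidable. So is the logic of Theorem 3(c).*

*Proof.* By the preceding proof and Lemma 3, $\varphi$ is satisfiable iff it is contained in a member of a closed family of countable tables. Closure and containment depend only on the sets of signatures of the members. There are finitely many candidate sets $S$, and Lemma 1(ii), applied to $\theta_S$, decides which of them come from tables. ∎

### A.4 Finite-choice models

We prove the first half of Theorem 1(c). Let $|V|\leq2$ and $\varphi\in\mathcal L$. Accumulators, entry times and the even splitting used below are adapted from [1].

Let $w\in T$ answer a request $\rho$. Each request $\rho'$ issued by some $u\in T$ gives a *challenge* $(\rho',E)$. If $\rho$ and $\rho'$ are $\beta$-requests for the same $\beta$, with colourings $c_w$ and $c_u$, then
$$E=\{(c_w(a),c_u(a)):a\in A_\beta(T)\}.$$
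Otherwise $E=\bot$. The set of all challenges of $(T,w)$ is a *menu for* $\rho$. An *initial menu* is the set of pairs $(\rho',\bot)$ such that $\rho'$ is issued in a given table containing $\varphi$.

There are finitely many candidate menus, and we can decide which of them are menus. If $\rho$ is a $\beta$-request, add to the variables $q_\psi$ a variable $e_c$ for each colour. Require that exactly one $e_c$ holds in each situation, and that $\Box(e_c\to[\beta]e_c)$ and $[-\beta](e_c\leftrightarrow\kappa_c)$ hold at $w$, where $\kappa_c$ is now written in the $q_\psi$. Then $e_c$ marks the types of colour $c$. If $\kappa'_{c'}$ describes the colour $c'$ of $\rho'$, then $(c,c')\in E$ iff $\langle-\beta\rangle(e_c\wedge\kappa'_{c'})$ holds at $u$.

So having a given menu is expressed by a formula to which Lemma 1(ii) applies. In the remaining cases no variables $e_c$ are needed. For each menu we fix a finite table that realizes it, together with its answering situation. Let $s$ bound the sizes of all repertoires in these tables.

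**The game.** Builder picks an initial menu. Challenger picks a challenge $(\rho,E)$ from it, Builder picks a menu for $\rho$, and so on. A player who cannot move loses.

A *stretch* is a finite or infinite sequence of consecutive challenges
$$(\rho_0,\bot),(\rho_1,E_1),(\rho_2,E_2),\dots\qquad\text{with all }E_h\neq\bot.$$
If $C_h$ is the set of colours of $\rho_h$, then $E_h\subseteq C_{h-1}\times C_h$, and both projections are onto. An *accumulator* is a sequence of sets $Z_h\subseteq C_h$ with $E_h[Z_{h-1}]\subseteq Z_h$. An index $h$ is an *entry time* if $E_h$ contains a pair $(c,c')$ with $c\notin Z_{h-1}$ and $c'\in Z_h$. Builder wins an infinite play unless some stretch has an accumulator with infinitely many entry times.

A Büchi automaton can guess the last $\bot$ and such an accumulator, so the winning condition is $\omega$-regular. In a game on a finite graph with an $\omega$-regular condition, the winner is computable and has a finite-memory winning strategy [3]. It remains to prove the following.

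**Proposition 2.** *If $\varphi$ is satisfiable on a finite-choice $U$-frame, then Builder wins. If Builder wins, then $\varphi$ is satisfiable on a $U$-frame whose repertoires have a common finite bound.*

*Proof.* Given a finite-choice model, Builder uses its moments as tables, with the true descriptions. She meets a request for $K^i_\alpha\psi$ issued at $u$ with some $w\sim^i_\alpha u$ at which $\psi$ fails. For a $\beta$-request we have $u[a]\sim^{i^*}_\alpha w[a]$ for all $a$, so the two colourings coincide. In either case $w$ answers the request.

Along an infinite stretch there is therefore one finite repertoire $A_\beta$, with colourings $c_0,c_1,\dots$, such that $E_h=\{(c_{h-1}(a),c_h(a)):a\in A_\beta\}$. For any accumulator, the sets $c_h^{-1}(Z_h)$ increase, and they increase strictly at entry times. So there are finitely many entry times, and Builder wins.

Conversely, fix a finite-memory winning strategy. Let $b$ be the number of triples consisting of a memory state, a request and a set of colours. In a play that follows the strategy, no accumulator on a finite stretch has more than $b$ entry times. Otherwise two entry times would have the same memory state, the same $\rho_h$ and the same $Z_h$, and Challenger would win by repeating the intervening moves forever.

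Put $N=s(2s)^b$. We build an assembly in which each node is an inflation of the table fixed for Builder's current menu. Each request issued in a node determines a challenge, namely that of the underlying situation, and the strategy supplies the table for the child. All surjections are $N$-to-one, except the maps (2). These distribute the types of each colour as evenly as possible over the target types of that colour. Every repertoire then has at most $sN$ elements.

We must check that the maps (2) are onto. We show, by induction along each branch, that every colour of a $\beta$-request is carried by at least $s$ types.

Let the request be the last one in a stretch $(\rho_0,\bot),\dots,(\rho_h,E_h)$. The nodes that issue these requests have the same repertoire $A_\beta$, with colourings $c_0,\dots,c_h$. The first of these nodes was not attached for a $\beta$-request, so each colour in $C_0$ is carried by at least $N$ types. For $1\leq l\leq h$, the construction gives two facts.

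- Every type $a$ satisfies $(c_{l-1}(a),c_l(a))\in E_l$.
- Let $(c,c')\in E_l$, and let $\mu$ types have $c_{l-1}$-colour $c$. By induction $\mu\geq s$, so at least $\lfloor\mu/s\rfloor\geq\mu/(2s)$ of them have $c_l$-colour $c'$.

Fix $c\in C_h$, and put $P_h=\{c\}$ and $P_{l-1}=E_l^{-1}[P_l]$. These sets are non-empty, and their complements form an accumulator. Let $\mu_l=|c_l^{-1}(P_l)|$, so that $\mu_0\geq N$. If $l$ is not an entry time, no pair in $E_l$ leads from $P_{l-1}$ out of $P_l$, and so $\mu_l\geq\mu_{l-1}$. At an entry time, the second fact gives $\mu_l\geq\mu_{l-1}/(2s)$. Hence $\mu_h\geq N/(2s)^b=s$.

So the assembly exists, and Lemma 2 provides the model. ∎

## Appendix B. Undecidability and Non-axiomatizability

We use two published results.

**Fact 1** ([2, Section 3.1]). Consider the equality-free sentences $\forall x\exists z\forall y\,\theta$, where $\theta$ is quantifier-free and built from binary predicates. The satisfiable ones form an undecidable set. Those without a finite model form a set that is not recursively enumerable.

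**Fact 2** ([6]). It is undecidable whether a finite simple relation algebra is representable.

### B.1 Triangle systems

**Definition 8.** A *triangle system* $\tau$ consists of a finite set $C$, sets $I\subseteq C$ and $\Delta\subseteq C^3$, and a set of *demands* $(c,E)$ with $c\in C$ and $E\subseteq C^2$. For $(c,a,b)\in\Delta$ we require that $a\in I$ implies $c=b$, and that $b\in I$ implies $c=a$.

A *split solution* consists of non-empty sets $X,Y,Z$ and maps $f:X\times Y\to C$, $g:X\times Z\to C$ and $h:Z\times Y\to C$ such that:

- (S1) $(f(x,y),g(x,z),h(z,y))\in\Delta$ for all $x,y,z$;
- (S2) if $(f(x,y),E)$ is a demand, then $(g(x,z),h(z,y))\in E$ for some $z$;
- (S3) for each $z$ there are $x_z$ and $y_z$ with $g(x_z,z)\in I$ and $h(z,y_z)\in I$.

A *solution* is a split solution in which $X=Y=Z$, the three maps are a single map $\nu$, and $\nu(z,z)\in I$ for all $z$.

**Lemma 4.** *A system with a split solution has a solution. If $X$ and $Y$ are finite, it has a finite solution.*

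*Proof.* Put $\nu(z,z')=f(x_z,y_{z'})$. Applying (S1) to $(x_z,y_{z'},z)$ and to $(x_z,y_{z'},z')$ gives
$$\nu(z,z')=h(z,y_{z'})=g(x_z,z').$$
Hence $\nu(z,z)\in I$. Moreover, $(\nu(z_1,z_2),\nu(z_1,z),\nu(z,z_2))$ is the triple that (S1) assigns to $(x_{z_1},y_{z_2},z)$. So $\nu$ inherits (S1) and (S2). For finiteness, keep one $z$ for each pair $(x_z,y_z)$ that occurs. ∎

**Lemma 5.** *(i) From a sentence as in Fact 1 one can compute a system that has a solution iff the sentence has a model, and a finite solution iff it has a finite model.*

*(ii) From a finite simple relation algebra $\mathfrak A$ one can compute a system $\tau_{\mathfrak A}$ that has a solution iff $\mathfrak A$ is representable.*

*Proof.* (i) Add a binary predicate $F$ for the Skolem function. Let $C$ be the set of complete atomic descriptions, with equality, of ordered pairs, and let $I$ consist of those that assert equality. Let $\Delta$ consist of the triples of descriptions of $(x,y)$, $(x,z)$ and $(z,y)$, where $x,y,z$ are elements of any structure, not necessarily distinct, that satisfy $F(x,z)\to\theta$. For every $c$, demand a pair $(a,b)$ in which $a$ asserts $F$ of its pair.

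A model, expanded by the graph of a Skolem function, gives a solution on the same domain. Conversely, given a solution, let a predicate hold of $(x,y)$ iff $\nu(x,y)$ says so. The triple $(\nu(x,x),\nu(x,y),\nu(y,x))$ lies in $\Delta$, and its first entry asserts equality. So these three descriptions are coherent, and $\nu(x,y)$ correctly describes all the non-equality atoms in $x$ and $y$. Now (S1) gives $\forall xyz\,(F(x,z)\to\theta)$, and (S2) gives $\forall x\exists z\,F(x,z)$.

(ii) Let $C$ be the set of atoms and $I$ the set of atoms below the identity. Put $\Delta=\{(c,a,b):c\leq a;b\}$, with a demand $(c,\{(a,b)\})$ for each triple in $\Delta$.

A representable simple algebra has a representation with unit $Z\times Z$, and assigning to each pair its atom gives a solution. Conversely, in a solution, $\nu(x,x)\leq\nu(x,y);\nu(y,x)$ forces $\nu(y,x)$ to be the converse of $\nu(x,y)$. The relation $\nu(x,y)\in I$ is an equivalence relation that $\nu$ respects. On the quotient, $e\mapsto\{(x,y):\nu(x,y)\leq e\}$ is a homomorphism of relation algebras, and it is injective because $\mathfrak A$ is simple. ∎

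### B.2 An agent who knows two repertoires

**Proposition 3.** *If $r\geq2$, then $\mathsf L_U$ is undecidable and not finitely axiomatizable, and the logics of finite-choice and of finite $U$-frames are not recursively enumerable.*

*Proof.* Take distinct $\beta,\gamma\in U(\alpha)$. Given a system $\tau$, put
$$\mathsf F_c=K^2_\alpha p_c,\qquad\mathsf G_c=[\beta]p'_c,\qquad\mathsf H_c=[\gamma]p''_c\qquad(c\in C).$$
Let $\varphi_\tau$ be $K^0_\alpha$ applied to the conjunction of the following.

1. Exactly one $\mathsf F_c$, one $\mathsf G_a$ and one $\mathsf H_b$ hold, and $(c,a,b)\in\Delta$.
2. $\mathsf F_c\to\hat K^2_\alpha\bigvee_{(a,b)\in E}(\mathsf G_a\wedge\mathsf H_b)$, for each demand $(c,E)$.
3. $\Diamond\bigvee_{a\in I}\mathsf G_a\ \wedge\ \Diamond\bigvee_{b\in I}\mathsf H_b$.

Suppose that $\varphi_\tau$ holds at $w$. Put $X=A_\beta(\overline w)$ and $Y=A_\gamma(\overline w)$. Let $Z$ be the set of moments $z\approx_\alpha\overline w$ at which $w_\delta$ is available for every $\delta\notin\{\beta,\gamma\}$. For $(x,y,z)\in X\times Y\times Z$, uniformity gives a situation in $z$ where $\beta$ performs $x$, $\gamma$ performs $y$, and the others act as in $w$.

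At these situations the true $\mathsf F_c$ depends only on $(x,y)$, the true $\mathsf G_a$ only on $(x,z)$, and the true $\mathsf H_b$ only on $(z,y)$. This defines $f,g,h$, and clause 1 gives (S1). A witness for clause 2 has the same profile, so its moment lies in $Z$. This gives (S2). Within a moment, $\mathsf G_a$ depends only on $\beta$'s type and $\mathsf H_b$ only on $\gamma$'s, so clause 3 gives (S3). By Lemma 4 there is a solution, and a finite one if the frame is finite-choice.

Conversely, let $(Z,\nu)$ be a solution and put $W=Z^3$. The situation $(x,y,z)$ belongs to moment $z$. In it $\beta$ performs $x$, $\gamma$ performs $y$, and each other agent performs one fixed type. Let $\approx_\alpha$ be universal and the other relations $\approx_\delta$ the identity. Repertoires are constant, so this is a $U$-frame. Make $p_c$, $p'_c$ and $p''_c$ true where $\nu(x,y)$, $\nu(x,z)$ and $\nu(z,y)$, respectively, equal $c$. Then $\varphi_\tau$ holds, and the frame is finite if $Z$ is. Fact 1 and Lemma 5(i) now give all the claims except the one about finite axiomatizability.

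For that claim, let $\tau=\tau_{\mathfrak A}$ and consider the model just built. Call two situations *alike* if they have the same triple $(\nu(x,y),\nu(x,z),\nu(z,y))$. If two situations are alike and one coordinate of the first is changed, the same coordinate of the second can be changed so that they are alike again. This holds because every triple in $\Delta$ is demanded and $\nu$ respects converses.

Each accessibility relation of the frame is agreement on some set of coordinates, so being alike is a bisimulation. The quotient is a finite Kripke frame on which $\varphi_\tau$ is satisfiable. It validates $\mathsf L_U$, being a bounded morphic image of a $U$-frame.

Suppose that $\mathsf L_U$ had a finite axiomatization. Then $\mathfrak A$ would be representable iff $\varphi_{\tau_{\mathfrak A}}$ is satisfiable on a finite Kripke frame that validates the axioms. We have just shown one direction. For the other, such a frame shows that $\neg\varphi_{\tau_{\mathfrak A}}\notin\mathsf L_U$, so $\tau_{\mathfrak A}$ has a solution. Representability would thus be recursively enumerable. Its complement is recursively enumerable too, because having a solution amounts to the satisfiability of a first-order sentence. This contradicts Fact 2. ∎

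*Proof of Theorem 2.* Take $\alpha=\beta\neq\gamma$. In $\varphi_\tau$, use
$$\mathsf G_c=\hat K^2_\gamma K^1_\beta p'_c,\qquad\mathsf H_c=K^1_\gamma p''_c,$$
and replace $\Diamond$ by $\hat K^0_\gamma$. All moments in a $\approx_\gamma$-class have the same profiles. So $\mathsf G_c$ depends only on that class and on $\beta$'s type, and $\mathsf H_c$ depends only on that class and on $\gamma$'s type. A model therefore yields a split solution exactly as before.

Given a solution, take $W=Z^3\times\{0,1\}$, where $(x,y,z,e)$ belongs to moment $(z,e)$ and has the same profile as before. The moments $(z,0)$ form one $\approx_\beta$-class, and each $(z,1)$ forms a class of its own. The $\approx_\gamma$-classes are the pairs $\{(z,0),(z,1)\}$. Other agents distinguish all moments. Interpret the variables as before, except that each $p'_c$ is false when $e=0$. Then $\mathsf G_c$ holds exactly where $\nu(x,z)=c$, and the modified formula holds wherever $e=0$.

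Being alike and having the same $e$ is again a bisimulation with finitely many classes. The rest of the proof of Proposition 3 applies unchanged. ∎

### B.3 Three known repertoires

**Proposition 4.** *If $r=1$ and $|V|\geq3$, then $\mathsf L_U$ is undecidable, and the logics of finite-choice and of finite $U$-frames are not recursively enumerable.*

*Proof.* A *cube formula* is a modal formula with boxes $\forall_1,\forall_2,\forall_3$. It is interpreted on a product of three non-empty sets, where $\forall_l$ quantifies along the line in direction $l$ and $\exists_l$ is its dual.

In the formula $\varphi_\tau$ of Proposition 3, replace $K^2_\alpha$, $[\beta]$, $[\gamma]$, $\Diamond$ and $K^0_\alpha$ by $\forall_3$, $\forall_2$, $\forall_1$, $\exists_1\exists_2$ and $\forall_1\forall_2\forall_3$, respectively. The resulting cube formula is satisfiable on $X\times Y\times Z$ iff $\tau$ has a split solution on these sets. By Fact 1 and Lemmas 4 and 5, it suffices to translate cube formulas into $\mathcal L$ so that satisfiability is preserved in both directions, finite cubes give finite models, and finite-choice models give finite cubes.

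Choose distinct $\beta_1,\beta_2,\beta_3$ and agents $\alpha_l$ with $U(\alpha_l)=\{\beta_l\}$. The $\alpha_l$ are then distinct too. Given a cube formula $\chi$, take a variable $q_\psi$ for each subformula. Let $\chi^*=q_\chi\wedge\Box\eta$, where $\eta$ is the conjunction of the Boolean conditions on the $q_\psi$ and all applicable formulas
$$\begin{aligned}
q_\psi&\to K^2_{\alpha_l}q_\psi,&\neg q_\psi&\to K^2_{\alpha_l}\neg q_\psi,\\
q_{\forall_l\psi}&\to\hat K^2_{\alpha_l}\Box q_\psi,&\neg q_{\forall_l\psi}&\to\hat K^2_{\alpha_l}\Diamond[\beta_l]\neg q_\psi .
\end{aligned}$$

Suppose that $\chi^*$ holds at $w\in m$. By the first row, the values of the $q_\psi$ at $m$ depend only on the profile, and they recur at that profile in every $m'\approx_{\alpha_l}m$. Fix the types of all agents other than the $\beta_l$ as in $w$. The remaining profiles form the cube $A_{\beta_1}(m)\times A_{\beta_2}(m)\times A_{\beta_3}(m)$.

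If $m'\approx_{\alpha_l}m$ offers one profile of the cube, then by uniformity it offers the whole line through that profile in direction $l$. The second row therefore ensures that $q_{\forall_l\psi}$ holds at a point iff $q_\psi$ holds along that line. By induction, $q_\psi$ defines the truth set of $\psi$, and so the cube satisfies $\chi$.

Conversely, take a cube model of $\chi$. Create a moment $m$ with one situation for each point of the cube. For each line $\ell$, create a moment $m_\ell$ with one situation for each point of $\ell$. Agent $\beta_l$ performs the $l$-th coordinate of the point, and each other agent performs one fixed type.

One $\approx_{\alpha_l}$-class consists of $m$ and all the $m_\ell$ with $\ell$ in direction $l$. All other classes, for all agents, are singletons. This is a $U$-frame, and it is finite if the cube is. Let $q_\psi$ follow the truth of $\psi$ in the cube. Then $\eta$ holds throughout $m$, with the moments $m_\ell$ as witnesses for the second row. ∎

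### B.4 A known repertoire among three or more agents

**Proposition 5.** *If $r=1$ and $n\geq3$, then $\mathsf L_U$ is not finitely axiomatizable.*

*Proof.* Let $U(\alpha)=\{\beta\}$. For $k\geq3$, let $\chi_k$ be
$$\Diamond[\beta]q\wedge\bigwedge_{m=1}^k\hat K^2_\alpha\Box p_m\ \to\ \Diamond\Big(q\wedge\bigwedge_{m=1}^k\hat K^2_\alpha p_m\Big).$$
This formula is valid on $U$-frames. Change $\beta$'s type to one that guarantees $q$. By uniformity, the new profile is still available at each of the $k$ moments that witness the antecedent.

Put $\Omega=\{1,\dots,k\}$. The Kripke frame $\mathcal F_k$ consists of the triples $(m,S,e)$ with
$$m\in S\subseteq\Omega,\qquad|S|\geq k-1,\qquad e\in\{0,1\},\qquad(S,e)\neq(\Omega,1).$$
Each operator is interpreted by agreement on certain coordinates:

- $\Box$, and $[\delta]$ for $\delta\neq\beta$: on $m$;
- $[\beta]$: on $m$ and $e$;
- $[Ags]$: on all three;
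- $K^0_\alpha$: on none;
- $K^1_\alpha$: on $e$ if $\alpha=\beta$, and on none otherwise;
- $K^2_\alpha$: on $S$ and $e$.

For $\delta\neq\alpha$, interpret $K^i_\delta$ like $[D^i_\delta]$. If $q$ marks $e=1$ and $p_m$ marks first coordinate $m$, then $\chi_k$ fails at $(1,\Omega,0)$.

We claim that if $\varphi$ is satisfiable on $\mathcal F_k$ and $k>2^{|\Sigma|}$, where $\Sigma$ is its set of subformulas, then $\varphi$ is satisfiable on a $U$-frame. This proves the proposition. By the claim, any finite subset of $\mathsf L_U$ is valid on $\mathcal F_k$ for large $k$, and so cannot derive $\chi_k$.

Fix a model of $\varphi$ on $\mathcal F_k$, and let $t$ assign to each point the members of $\Sigma$ true there. By the pigeonhole principle there are $l\neq l'$ such that the classes $(\Omega\setminus\{l\},1)$ and $(\Omega\setminus\{l'\},1)$ satisfy the same formulas $K^2_\alpha\psi\in\Sigma$. Extend $t$ to the missing triples by
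$$t(m,\Omega,1)=\begin{cases}t(m,\Omega\setminus\{l\},1)&\text{if }m\neq l,\\ t(l,\Omega\setminus\{l'\},1)&\text{if }m=l.\end{cases}$$
Each new triple copies an old one with the same $m$ and $e$. After the extension, $\mathrm{kn}^1_\alpha$ still depends only on $e$, and $\mathrm{kn}^2_\alpha$ only on $(S,e)$.

For each $m$, define $T_m$ with one situation per profile. Agent $\beta$ chooses $e\in\{0,1\}$, and every other agent chooses an integer. The sum of these integers selects $S$, through a fixed surjection onto the sets with $m\in S\subseteq\Omega$ and $|S|\geq k-1$. The situation receives the description $t(m,S,e)$.

Since $n\geq3$, no single agent constrains $S$. Hence each cell of $\Box$ or of an operator $[\delta]$ in $T_m$ carries exactly the descriptions of the corresponding class of $\mathcal F_k$. The cells of $[Ags]$ are singletons in both structures. Conditions (T1)–(T3) follow, so $T_m$ is a table.

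It remains to show that $\{T_1,\dots,T_k\}$ is closed. There are three kinds of request.

- A request for $K^i_\delta\psi$ with $\delta\neq\alpha$. The same table has a situation that agrees with the issuing one on $D^i_\delta$ and whose description omits $\psi$. By (T3) it issues the same request.
- A request for $K^i_\alpha\psi$ with $i\leq1$. Since $n\geq3$, we have $i^*\leq1$. So colours depend only on $e$, and the set of colours is the same everywhere. A copy of a witness from $\mathcal F_k$ answers the request.
- A request for $K^2_\alpha\psi$. It depends only on $(S,e)$, so we need a triple with the same $(S,e)$ whose description omits $\psi$. For an old class, $\mathcal F_k$ provides one. The new class $(\Omega,1)$ has one because it repeats every description in the class $(\Omega\setminus\{l\},1)$.

Lemma 3 now proves the claim. ∎

Theorem 1 follows. Part (a) is given by Propositions 1, 3 and 4, part (b) by Theorem 3(b) and Propositions 3 and 5, and part (c) by Propositions 2, 3 and 4.

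### B.5 Branching discrete time

*Proof of Corollary 1.* On a disclosure frame, $K_\alpha[\alpha]\psi$ is equivalent to $K^1_\alpha\psi$. By UAAT, $\Box K_\alpha\Box\psi$ is equivalent to $K^0_\alpha\psi$.

Every situation inspected by $XK_\alpha Y[Ags]$ from $\langle m,h\rangle$ is $\sim^2_\alpha$-related to $\langle m,h\rangle$, by the last clause in the definition of disclosure frames. Conversely, let $\langle m',h'\rangle\sim^2_\alpha\langle m,h\rangle$. Then $m'^{+h'}\approx_\alpha m^{+h}$, so by UAAT some history $h''$ through $m'^{+h'}$ satisfies $\langle m^{+h},h\rangle\sim^1_\alpha\langle m'^{+h'},h''\rangle$. The histories $h'$ and $h''$ are undivided at $m'$, so they lie in the same cell of the grand coalition there. Hence $\langle m',h'\rangle$ is inspected, and $XK_\alpha Y[Ags]\psi$ is equivalent to $K^2_\alpha\psi$.

These equivalences prove the first statement. They also translate $\mathcal L$ into $\mathcal L_{\mathsf{KX}}$ over disclosure frames.

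Every labelled frame satisfying UAAT is a time slice of a disclosure frame. Place an infinite backward chain of moments below each moment $m$, and a separate infinite forward chain above $m$ for each $w\in m$. Histories then correspond to the original situations. At the new moments, give each agent one fixed type. Let $\approx_\alpha$ relate only moments on the same level, copying $\approx_\alpha$ on the earlier levels and $\sim^2_\alpha$ on the later ones. The three clauses hold by construction, and finite choice is preserved.

So an $\mathcal L$-formula is satisfiable on a labelled frame with UAAT iff its translation is satisfiable on a disclosure frame, and likewise for finite-choice frames. Theorem 1 gives the second statement. ∎
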